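# All-at-once regularization without a state penalty: geometric conditions on the observations for a focusing cubic model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In all-at-once Tikhonov regularization it is natural to penalize only the parameter. The known convergence proof for this variant needs the uniform invertibility of the linearized model, which all-at-once formulations are meant to avoid. We ask whether partial observations can replace this assumption. We study the identification of $b$ in the Dirichlet problem $-\Delta u-u^3=b$ from $L^2$ observations on a subdomain, with the model misfit measured in $H^{-1}$. In one dimension every subdomain suffices. In smooth planar domains the answer depends on the geometry. Under a multiplier condition the method converges, with the rate $O(\sqrt\delta)$ for quadratic functionals and small source elements. If the observations stay away from a chord that is orthogonal to the boundary at both ends, then minimizers need not exist, and almost minimizers can converge to a source that does not solve the inverse problem. This happens for arbitrarily small solutions and initial guesses. In particular, a thin neighborhood of a smooth arc joining two boundary points may be left unobserved if and only if the arc is not such a chord.

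## 1. Introduction

An all-at-once formulation treats a model $A(x,u)=0$ and an observation equation $C(u)=y$ as one system for the parameter $x$ and the state $u$. Kaltenbacher [11] analyzes two Tikhonov methods for this system. The first penalizes both $x$ and $u$, and works without a parameter-to-state map. The second penalizes only $x$. Its analysis assumes that $A_u$ has a uniformly bounded inverse, and uses this to bound the states.

Without that assumption, the only other term in the functional that could bound the states is the data misfit. We investigate when it does so for the test problem of [11], and what happens when it does not.

### 1.1. The model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2\}$, be a bounded connected domain with $C^\infty$ boundary, and let $\omega\subseteq\Omega$ be open and nonempty. In [11, Section 5] the source $b$ in $-\Delta u+\xi u^3=b$ is identified, also for $\xi<0$. Scaling $u$ and $b$ reduces every negative $\xi$ to $\xi=-1$. We thus consider

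$$\hat A(u):=-\Delta u-u^3=b\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,\qquad Cu:=u|_\omega=y. \tag{1.1}$$

As in the variational setting of [11, Example 3], we take

$$X=L^2(\Omega),\qquad V=W=H_0^1(\Omega),\qquad Y=L^2(\omega).$$

There is no global parameter-to-state map, since already for $b=0$ the model has an unbounded sequence of solutions [2].

We assume that (1.1) has a solution $(b^\dagger,u^\dagger)\in X\times V$ and that $\|y^\delta-y\|_Y\le\delta$. For fixed $\rho>0$, $m,o,r\in[1,\infty)$ and $b_0\in X$, the method minimizes

$$J_\alpha^\delta(b,u)=\mathcal S(b,u)+\frac\alpha r\|b-b_0\|_X^r,\qquad 
\mathcal S(b,u)=\frac\rho m\|\hat A(u)-b\|_{V^*}^m+\frac1o\|Cu-y^\delta\|_Y^o \tag{1.2}$$

over $X\times V$. We call $\omega$ *coercive* if

$$\{u\in V:\ \|\hat A(u)\|_{V^*}+\|Cu\|_Y\le M\}\quad\text{is bounded in $V$ for every }M.$$

Equivalently, all level sets of (1.2) are bounded.

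### 1.2. Results and related work

Because of unique continuation for elliptic equations, one might expect the location of $\omega$ to be irrelevant. This is true for $d=1$ and false for $d=2$. A *double normal* is a closed line segment that lies in $\Omega$ except for its endpoints and meets $\partial\Omega$ orthogonally at both of them. We prove the following.

* Under a multiplier condition on $\Omega\setminus\omega$, the set $\omega$ is coercive and (1.2) is a convergent regularization method (Propositions 2.2 and 2.3). In the quadratic case, a benchmark source condition with a small source element gives the rate $O(\sqrt\delta)$ (Proposition 2.5).
* If $d=2$ and $\overline\omega$ misses a double normal $\Sigma$, then every solution of the model with an additional Dirichlet condition on $\Sigma$ can be imitated with arbitrarily small misfit. For suitable arbitrarily small data and initial guesses, this produces a wrong limit (Propositions 3.4 and 3.5).
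* These two results give an exact criterion when a thin neighborhood of an arc is unobserved (Proposition 4.2). For observations near a boundary arc of a disc, the threshold is half of the circle (Proposition 4.3).

The abstract theory in [10, 12] extends [11], but takes compactness of level sets as a hypothesis. The use of a tracking term to control the state of an ill-behaved equation goes back to the singular control problems of J.-L. Lions [13]. For (1.1), the approach there is to track the state on all of $\Omega$ in a norm that controls the nonlinearity. We are not aware of earlier work on how the convergence of (1.2) depends on the observation set.

Several of our tools are classical. Conditions of multiplier type, and the obstruction caused by trapped rays, are known from the observability of waves [5, 14]. We combine the Pohozaev identity [16] with the vanishing argument of P.-L. Lions [15]. Decaying solutions on strips are studied in [3, 7], and chains of bumps for other semilinear problems are constructed in [1, 4]. To fit such a chain to a curved boundary without a nondegeneracy hypothesis, we use Thomas' argument [18] for periodic operators.

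Section 2 contains the convergence theory and Section 3 the obstruction. Section 4 applies both to specific geometries. Section 5 comments on the function spaces, and Section 6 lists what remains open.

**Notation.** We write $\|\cdot\|_p$ for $L^p$ norms, $\|u\|_V=\|\nabla u\|_2$, $\nu$ for the outer normal, and $c$ for generic positive constants. Two facts are used repeatedly.

**(W)** If $u_n\rightharpoonup u$ in $V$, then $u_n\to u$ in every $L^p(\Omega)$ with $p<\infty$, and $\hat A(u_n)\rightharpoonup\hat A(u)$. If $\hat A(u_n)$ converges strongly in $V^*$, then $u_n\to u$ in $V$. This follows from compact embedding.

**(UC)** Let $h\in H^1_{loc}(D)$ solve $-\Delta h=Ph$ in a connected open set $D$, with $P\in L^\infty_{loc}(D)$. If $h$ vanishes on a nonempty open subset, then $h=0$; see [6].

## 2. Tikhonov regularization under a multiplier condition

Let $H=\overline{\Omega\setminus\omega}$ denote the unobserved set.

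**Assumption 1.** There is $q\in C^\infty(\overline\Omega;\mathbb R^d)$ with $q\cdot\nu\le0$ on $\partial\Omega$ and

$$\zeta\cdot Dq(x)\zeta>\tfrac14\operatorname{div}q(x)\,|\zeta|^2\qquad\text{for all }x\in H,\ \zeta\in\mathbb R^d\setminus\{0\}. \tag{2.1}$$

It suffices to find a smooth $q$ near $H$ that satisfies (2.1) and $q\cdot\nu<0$ on $H\cap\partial\Omega$. One then multiplies $q$ by a nonnegative cutoff that equals one near $H$.

### 2.1. Boundedness of the states

A residual in $H^{-1}$ cannot be tested with $q\cdot\nabla u$, and an $L^2$ observation does not directly control $\int_\omega u^4$. Estimate (2.3) below resolves both difficulties.

**Lemma 2.1.** *Let $\hat A(u_n)$ be bounded in $V^*$ and let $E_n:=\|u_n\|_V^2\to\infty$. Then*

$$\int_\Omega\phi\,(|\nabla u_n|^2-u_n^4)\,dx=o(E_n)\quad\text{for every }\phi\in C^1(\overline\Omega), \tag{2.2}$$

$$\|u_n\|_6^3=o(E_n). \tag{2.3}$$

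*Proof.* The integral in (2.2) equals $\langle\hat A(u_n),\phi u_n\rangle-\int u_n\nabla u_n\cdot\nabla\phi$. Taking $\phi=1$ gives $\|u_n\|_4^4=E_n+O(E_n^{1/2})$. Hence $\|u_n\|_2=O(E_n^{1/4})$, and (2.2) follows.

For $d=1$ we have $\|u_n\|_\infty^3\le3\|u_n\|_4^2\|u_n'\|_2=O(E_n)$. Thus $\|u_n\|_6^6=O(E_n^{5/3})$, which gives (2.3).

For $d=2$, extend $u_n$ by zero and set $\lambda_n=E_n^{1/2}$ and $U_n(z)=\lambda_n^{-1}u_n(z/\lambda_n)$. Then

$$\|\nabla U_n\|_2=1,\qquad\|U_n\|_4\to1,\qquad\|U_n\|_6^6=E_n^{-2}\|u_n\|_6^6 .$$

Tile the plane by unit squares $Q$. On each square, $\|U_n\|_{L^8(Q)}\le c(\|\nabla U_n\|_{L^2(Q)}+\|U_n\|_{L^4(Q)})$. Therefore

$$\|U_n\|_6^6\le\sum_Q\|U_n\|_{L^4(Q)}^2\|U_n\|_{L^8(Q)}^4\le c\,\sup_Q\|U_n\|^2_{L^4(Q)} .$$

Suppose that (2.3) fails. After translations, a subsequence of $U_n$ converges weakly in $H^1_{loc}$ and strongly in $L^4_{loc}$ to some $U\neq0$ with $U\in L^4(\mathbb R^2)$ and $\nabla U\in L^2(\mathbb R^2)$. Along a further subsequence, the translated domains $\lambda_n\Omega$ converge locally to a set $\Omega_\infty$, which is the plane or a half-plane. The function $U$ vanishes outside $\Omega_\infty$.

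For $\Phi\in C_c^\infty(\Omega_\infty)$ and large $n$, scaling gives

$$\Big|\int(\nabla U_n\cdot\nabla\Phi-U_n^3\Phi)\,dz\Big|\le\lambda_n^{-1}\|\hat A(u_n)\|_{V^*}\|\nabla\Phi\|_2\to0 .$$

So $-\Delta U=U^3$ in $\Omega_\infty$. After odd reflection in the half-plane case, $U$ is a smooth solution on $\mathbb R^2$.

Let $\chi\in C_c^\infty(\mathbb R^2)$ equal one near $0$, and put $q_R(z)=\chi(z/R)z$. Testing with $q_R\cdot\nabla U$ yields

$$\int\big(\nabla U\cdot Dq_R\nabla U-\tfrac12\operatorname{div}q_R\,|\nabla U|^2\big)\,dz=-\tfrac14\int\operatorname{div}q_R\,U^4\,dz .$$

As $R\to\infty$, $Dq_R$ stays bounded and tends to $I$ pointwise. We obtain $0=-\frac12\int U^4$, a contradiction. ∎

**Proposition 2.2.** *Under Assumption 1, $\omega$ is coercive.*

*Proof.* Otherwise there is a sequence as in Lemma 2.1 with $\|Cu_n\|_Y$ bounded. We omit the index $n$.

Let $w\in H^2(\Omega)\cap V$ solve $-\Delta w=u^3$. Then $\|u-w\|_V=\|\hat A(u)\|_{V^*}=O(1)$. Rellich's identity and the sign of $q\cdot\nu$ give

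$$\int_\Omega\big(\nabla w\cdot Dq\nabla w-\tfrac12\operatorname{div}q\,|\nabla w|^2\big)
=\int_\Omega u^3\,q\cdot\nabla w+\tfrac12\int_{\partial\Omega}q\cdot\nu\,|\partial_\nu w|^2\le\int_\Omega u^3\,q\cdot\nabla w .$$

Replacing $w$ by $u$ changes the left side by $O(E^{1/2})$. It changes the right side by $O(\|u\|_6^3)$, which is $o(E)$ by (2.3). By (2.2),

$$\int_\Omega u^3q\cdot\nabla u=-\tfrac14\int_\Omega\operatorname{div}q\,u^4=-\tfrac14\int_\Omega\operatorname{div}q\,|\nabla u|^2+o(E).$$

Consequently

$$\int_\Omega\nabla u\cdot\big(Dq-\tfrac14\operatorname{div}q\,I\big)\nabla u\le o(E). \tag{2.4}$$

By (2.1) and compactness, there are $c_0,c_1>0$ and a smooth $\phi:\overline\Omega\to[0,1]$ vanishing on $H$ such that the integrand in (2.4) is at least $(c_0-c_1\phi)|\nabla u|^2$. Lemma 2.1 gives

$$\int_\Omega\phi|\nabla u|^2\le\int_\omega u^4+o(E)\le\|Cu\|_Y\|u\|_6^3+o(E)=o(E).$$

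Thus $c_0E\le o(E)$, which is impossible. ∎

### 2.2. Well-definedness and convergence

We use the parameter choices of [11], namely the a priori rule

$$\alpha\to0,\qquad\delta^o/\alpha\to0\qquad\text{as }\delta\to0, \tag{2.5}$$

and the discrepancy principle with fixed $\tau\geq1$,

$$\delta^o/o\le\mathcal S(b_\alpha^\delta,u_\alpha^\delta)\le\tau\delta^o/o. \tag{2.6}$$

**Proposition 2.3.** *Let $\omega$ be coercive, for instance by Assumption 1.*

* *For all $\alpha>0$ and $y^\delta\in Y$, the functional (1.2) has a minimizer $(b_\alpha^\delta,u_\alpha^\delta)$.*
* *If $y_n\to y^\delta$, then any corresponding minimizers have a subsequence that converges in $X\times V$ to a minimizer for $y^\delta$.*
* *If $\delta_n\to0$ and $\alpha$ satisfies (2.5) or (2.6), then the minimizers have a subsequence converging in $X\times V$. Every such limit solves (1.1) and minimizes $\|b-b_0\|_X$ among all solutions.*

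*Proof.* With bounded level sets the argument is standard, cf. [9]. Existence follows from (W) and weak lower semicontinuity.

In the second statement the minimizers are bounded. Their weak limits are minimizers, and the minimal values converge. Each of the three terms of (1.2) is weakly lower semicontinuous, so each converges separately. Hence $b_n$ and $\hat A(u_n)-b_n$ converge strongly, and (W) applies.

For the third statement, minimality gives, for every solution of (1.1),

$$\mathcal S(b_\alpha^\delta,u_\alpha^\delta)+\frac\alpha r\|b_\alpha^\delta-b_0\|_X^r\le\frac{\delta^o}o+\frac\alpha r\|b^\dagger-b_0\|_X^r. \tag{2.7}$$

Under either rule, $\mathcal S\to0$ and $\limsup\|b_\alpha^\delta-b_0\|_X\le\|b^\dagger-b_0\|_X$. Coercivity bounds the states. By (W), weak limits are solutions of minimal distance to $b_0$. Using such a limit in (2.7) shows that the norms $\|b_\alpha^\delta-b_0\|_X$ converge to that of the limit. This gives strong convergence of the sources and, by (W), of the states. ∎

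### 2.3. Convergence rates

The state is not a function of the source. It is, however, stably determined by the source together with the data.

**Lemma 2.4.** *Let $\omega$ be coercive and set $e(u)=\|\hat A(u)-b^\dagger\|_{V^*}+\|Cu-y\|_Y$. There is a constant $c_\dagger$ such that $\|u-u^\dagger\|_V\le c_\dagger e(u)$ for all $u\in V$ with $e(u)\le1$.*

*Proof.* Suppose that $e(u_n)\le1$ and $\|u_n-u^\dagger\|_V>n\,e(u_n)$. The $u_n$ are bounded, so $e(u_n)\to0$. Put $h_n=(u_n-u^\dagger)/\|u_n-u^\dagger\|_V$, and pass to a subsequence with $u_n\rightharpoonup\bar u$ and $h_n\rightharpoonup h$.

Since $\hat A(\bar u)=\hat A(u^\dagger)\in L^2$, both $\bar u$ and $u^\dagger$ lie in $H^2\subset L^\infty$. Moreover,

$$-\Delta h_n-\big(u_n^2+u_nu^\dagger+(u^\dagger)^2\big)h_n\to0\ \text{ in }V^*,\qquad Ch_n\to0 .$$

The zero order term converges in $L^2$, so $h_n\to h$ in $V$ and $\|h\|_V=1$. But (UC) gives $h=0$. ∎

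In [11, Section 2.2], optimal rates are not expected when only the parameter is penalized. For (1.1), the benchmark rate does hold.

**Proposition 2.5.** *Let $\omega$ be coercive and $m=o=r=2$. There is $\varepsilon_\dagger>0$, depending only on $\Omega$, $\omega$ and $u^\dagger$, with the following property. Assume that*

$$z:=b^\dagger-b_0\in V,\qquad\|z\|_V\le\varepsilon_\dagger,\qquad\hat A'(u^\dagger)z=C^*g\ \text{ for some }g\in Y.$$

*Then, for $\alpha\sim\delta$ or under (2.6),*

$$\|b_\alpha^\delta-b^\dagger\|_X+\|u_\alpha^\delta-u^\dagger\|_V=O(\sqrt\delta).$$

*Proof.* Write $(b,u)$ for the minimizer, $h=u-u^\dagger$, and $s=\|\hat A(u)-b\|_{V^*}+\|Ch\|_Y$. Then $s^2\le c(\mathcal S+\delta^2)$.

By (2.7), $s\to0$ and $\limsup\|b-b^\dagger\|_X\le2\|z\|_X$. For small $\varepsilon_\dagger$ and $\delta$, Lemma 2.4 therefore gives $\|h\|_V\le c_\dagger$ and $\|h\|_V\le c(\|b-b^\dagger\|_X+s)$. From

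$$b-b^\dagger=\hat A'(u^\dagger)h-3u^\dagger h^2-h^3-(\hat A(u)-b)$$

and the symmetry of $\hat A'(u^\dagger)$ we obtain

$$|(z,b-b^\dagger)_X|\le(\|g\|_Y+\|z\|_V)s+c_2\|z\|_V\big(\|b-b^\dagger\|_X^2+s^2\big),$$

with $c_2=c_2(\Omega,\omega,u^\dagger)$. We require $c_2\varepsilon_\dagger\le\frac14$. Expanding the squares in (2.7) then gives

$$\mathcal S+\frac\alpha4\|b-b^\dagger\|_X^2\le\frac{\delta^2}2+c\alpha(s+s^2).$$

For $\alpha\sim\delta$, this implies first $s=O(\delta)$ and then $\|b-b^\dagger\|_X^2=O(\delta)$. Under (2.6) we have $s=O(\delta)$ and $\mathcal S\ge\delta^2/2$, and division by $\alpha$ gives the same bound. The estimate for $h$ follows. ∎

## 3. Unobserved double normals

Throughout this section, $d=2$ and $\Sigma=[0,\ell]\times\{0\}$ is a double normal. We place a chain of tall bumps along $\Sigma$ and show that it can generate any smooth line source supported in the interior of $\Sigma$.

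### 3.1. A periodic profile and its linearization

Let $S=(0,\pi)\times\mathbb R$. On $H_0^1(S)$ we have $\|w\|_2\le\|\nabla w\|_2$, and hence

$$\mu:=\inf\{\|\nabla w\|_2^2:\ w\in H_0^1(S),\ \|w\|_4=1\}>0.$$

**Lemma 3.1.**

(a) *Let $U\in H_0^1(S)$ solve $-\Delta U=aU^3$ in $S\cap\{z_2>t\}$, where $0\le a\le1$. If $\|U\|^2_{L^4(S\cap\{z_2>t\})}\le\mu/2$, then*

$$\int_{S\cap\{z_2>t\}}e^{z_2-t}U^2\,dz\le c\|U\|_2^2$$

*with an absolute constant $c$.*

(b) *There is a smooth solution $U\ne0$ of $-\Delta U=U^3$ on $\mathbb R^2$ that is odd and $2\pi$-periodic in $z_1$. The function $U$ and each of its derivatives are $O(e^{-|z_2|/2})$.*

*Proof.* (a) For $R>1$ let $\zeta(z_2)=\min\{(z_2-t)_+,1\}\,e^{\min\{z_2-t,R\}/2}$. Testing with $\zeta^2U$ gives

$$\|\nabla(\zeta U)\|_2^2=\int\zeta'^2U^2+\int aU^2(\zeta U)^2\le\tfrac14\|\zeta U\|_2^2+c\|U\|_2^2+\tfrac12\|\nabla(\zeta U)\|_2^2 .$$

Now use $\|\zeta U\|_2\le\|\nabla(\zeta U)\|_2$ and let $R\to\infty$.

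(b) This is well known, cf. [3, 7], and we recall the argument. Ekeland's principle gives a minimizing sequence for $\mu$ with $-\Delta w_n-\mu w_n^3\to0$ in $H^{-1}(S)$. With $Q_j=(0,\pi)\times(j,j+1)$,

$$1=\sum_j\|w_n\|^4_{L^4(Q_j)}\le c\,\|w_n\|^2_{H^1(S)}\sup_j\|w_n\|^2_{L^4(Q_j)}.$$

After translations in $z_2$, a subsequence therefore has a weak limit $w\ne0$. The function $U=\sqrt\mu\,w$ solves the equation in $S$, and we extend it by odd reflections.

Its $H^1$ norms on unit discs are uniformly bounded, so all its derivatives are bounded by elliptic regularity. Apply (a) at both ends of $S$. Interior estimates for the linear equation $-\Delta U=U^2\cdot U$ then give the pointwise decay. ∎

We fix this $U$ for the rest of the section. Let $\mathbb R^2_+=\{z_1>0\}$, and consider the Hilbert space

$$\mathcal D=\{\Phi\in H^1_{loc}(\mathbb R^2):\ \nabla\Phi\in L^2,\ \Phi=0\text{ for }z_1<0\},\qquad\|\Phi\|_{\mathcal D}=\|\nabla\Phi\|_2 .$$

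For $B\in H^1(\mathbb R^2)$ vanishing for large $z_1$, define

$$\langle\Lambda B,\Phi\rangle=\int_{\mathbb R^2_+}(\nabla B\cdot\nabla\Phi-3U^2B\Phi)\,dz .$$

Then $\Lambda B\in\mathcal D^*$, because $\|\Phi\|_{L^2(\{z_1<R\})}\le R\|\Phi\|_{\mathcal D}$.

**Lemma 3.2.** *The space $\Lambda\big(C_c^\infty(\mathbb R_+^2)\big)$ is dense in $\mathcal D^*$.*

*Proof.* Let $\Phi\in\mathcal D$ annihilate this space, and put $P=3U^2$. Since $P$ is even in $z_1$, the odd extension $\tilde\Phi$ of $\Phi|_{\mathbb R^2_+}$ solves $-\Delta\tilde\Phi=P\tilde\Phi$ on $\mathbb R^2$. By periodicity of $P$, so does $\Psi=\tilde\Phi(\cdot+2\pi e_1)-\tilde\Phi$. We have $\|\Psi\|_2\le2\pi\|\partial_1\tilde\Phi\|_2$, and hence $\Psi\in H^2(\mathbb R^2)$.

We show that $\Psi=0$ by Thomas' method [18]. Let $Z=(\mathbb R/2\pi\mathbb Z)\times\mathbb R$. The Bloch transform in $z_1$ gives functions $\Psi_k\in H^2(Z)$ with $T_k\Psi_k=P\Psi_k$ for almost every $k\in(0,1)$. Here $T_k=-(\partial_1+ik)^2-\partial_2^2$ has the symbol

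$$(j+k)^2+\sigma^2=(j+k+i\sigma)(j+k-i\sigma),\qquad j\in\mathbb Z,\ \sigma\in\mathbb R .$$

For complex $k$ with $0<\operatorname{Re}k<1$, the modulus of this symbol is comparable to $1+j^2+\sigma^2$, locally uniformly in $k$. So $T_k^{-1}:L^2(Z)\to H^2(Z)$ is holomorphic in $k$. Since $P$ decays in $z_2$, the operator $PT_k^{-1}$ is compact on $L^2(Z)$.

For $k=\frac12+it$ with $t>0$, the imaginary part of the symbol has modulus at least $t$. Thus $\|PT_k^{-1}\|<1$ for large $t$. By the analytic Fredholm theorem [17, Theorem VI.14], $I-PT_k^{-1}$ is invertible outside a discrete subset of $\{0<\operatorname{Re}k<1\}$. Hence $\Psi_k=0$ for almost every $k$, and $\Psi=0$.

So $\tilde\Phi$ is periodic in $z_1$ and has a square integrable gradient. It is therefore constant, and being odd it vanishes. ∎

### 3.2. Generation of line sources

For $\gamma\in C_c^\infty(0,\ell)$ define $L_\gamma\in V^*$ by $\langle L_\gamma,\phi\rangle=\int_0^\ell\gamma(x_1)\phi(x_1,0)\,dx_1$.

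**Lemma 3.3.** *For every $\gamma\in C_c^\infty(0,\ell)$ and every neighborhood of $\Sigma$, there are $w_n\in V$ supported in this neighborhood such that $\|w_n\|_V\to\infty$ and $\hat A(w_n)\to L_\gamma$ in $V^*$.*

*Proof.* Near the endpoints of $\Sigma$, the boundary is given by $x_1=g_0(x_2)$ and $x_1=\ell+g_1(x_2)$. Orthogonality means that $g_i(0)=g_i'(0)=0$. For small $h_0>0$, the set

$$N=\{x:\ |x_2|<h_0,\ g_0(x_2)<x_1<\ell+g_1(x_2)\}$$

lies in $\Omega$, and $\overline N$ lies in the given neighborhood.

Fix $\varepsilon>0$. By a diagonal argument, it suffices to construct $w_\lambda\in H_0^1(N)$ such that

$$\|w_\lambda\|_V\to\infty,\qquad\limsup\|\hat A(w_\lambda)-L_\gamma\|_{V^*}\le2\varepsilon$$

as $\lambda\to\infty$ through multiples of $2\pi/\ell$. Constants below may depend on $\varepsilon$, but not on $\lambda$.

*Step 1: the chain.* Let $\eta\in C_c^\infty(-h_0,h_0)$ equal one near $0$, and set

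$$u_\lambda(x)=\eta(x_2)\,\lambda U(\lambda x).$$

By Lemma 3.1, $-\Delta u_\lambda-u_\lambda^3=O(e^{-c\lambda})$ uniformly on $N$. Also $\|\nabla u_\lambda\|_{L^2(N)}\to\infty$. However, $u_\lambda$ need not vanish on the curved ends of $N$.

*Step 2: correction at the ends.* In the variable $z=\lambda x$, the left end is the curve $z_1=G_\lambda(z_2)$, where $G_\lambda(t)=\lambda g_0(t/\lambda)$. For $|t|<\lambda h_0$ we have $|G_\lambda|\le ct^2/\lambda$ and $|G_\lambda'|\le c|t|/\lambda$. The boundary values of $u_\lambda$ on this curve are

$$\psi_\lambda(t)=\eta(t/\lambda)\,\lambda U(G_\lambda(t),t),$$

which we extend by zero. Since $U(0,t)=\partial_2U(0,t)=0$, we get

$$|\psi_\lambda(t)|+|\psi_\lambda'(t)|\le c(1+t^2)e^{-|t|/2}.$$

Moreover, $\psi_\lambda\to\psi$ and $\psi_\lambda'\to\psi'$ pointwise, where $\psi(t)=\frac12g_0''(0)\,t^2\,\partial_1U(0,t)$.

Choose $\theta\in C_c^\infty(-1,1)$ with $\theta(0)=1$. By Lemma 3.2 there is $\Theta\in C_c^\infty(\mathbb R_+^2)$ such that

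$$B(z):=-\psi(z_2)\theta(z_1)+\Theta(z)\quad\text{satisfies}\quad\|\Lambda B\|_{\mathcal D^*}\le\varepsilon .$$

Define

$$B_\lambda(z)=-\psi_\lambda(z_2)\,\theta\big(z_1-G_\lambda(z_2)\big)+\Theta(z),\qquad e_\lambda(x)=B_\lambda(\lambda x).$$

The $B_\lambda$ are uniformly bounded. Dominated convergence in $z_2$ shows that $B_\lambda\to B$ in $H^1(\mathbb R^2)$. For large $\lambda$, the sum $u_\lambda+e_\lambda$ vanishes on the left end.

The support of $e_\lambda$ lies within horizontal distance $c/\lambda$ of that end. Poincaré's inequality on horizontal lines gives

$$\|\phi\|_{L^2(N\cap\operatorname{supp}e_\lambda)}\le c\lambda^{-1}\|\phi\|_V\qquad\text{for }\phi\in V. \tag{3.1}$$

Since $\lambda\ell\in2\pi\mathbb N$, the reflection $x_1\mapsto\ell-x_1$ turns $u_\lambda$ into $-u_\lambda$. The same construction therefore yields a corrector $\tilde e_\lambda$ at the right end, with the same estimates.

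*Step 3: the line source.* Choose $\beta\in C_c^\infty(\mathbb R)$ such that $F(z)=-3U(z)^2\beta(z_2)$ satisfies $\frac1{2\pi}\int_0^{2\pi}\int_{\mathbb R}F\,dz_2\,dz_1=1$. Set

$$p_\lambda(x)=\lambda^{-1}\gamma(x_1)\beta(\lambda x_2),\qquad w_\lambda=u_\lambda+e_\lambda+\tilde e_\lambda+p_\lambda\quad\text{in }N.$$

For large $\lambda$ we have $w_\lambda\in H_0^1(N)$, and the last three summands have disjoint supports. These three are bounded in $H^1(N)$, so $\|w_\lambda\|_V\to\infty$. Uniformly for $\|\phi\|_V\le1$,

$$\langle\hat A(w_\lambda),\phi\rangle=O(e^{-c\lambda})+\sum_{f\in\{e_\lambda,\tilde e_\lambda,p_\lambda\}}\Big(\int_N(\nabla f\cdot\nabla\phi-3u_\lambda^2f\phi)-\int_N(3u_\lambda f^2+f^3)\phi\Big). \tag{3.2}$$

*Step 4: the end terms in (3.2).* We have $|3u_\lambda e_\lambda^2+e_\lambda^3|\le c\lambda|e_\lambda|$ and $\|e_\lambda\|_2\le c/\lambda$. By (3.1), the second integral for $f=e_\lambda$ is $O(1/\lambda)$.

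For the first integral, take any $\phi_\lambda$ with $\|\phi_\lambda\|_V\le1$. Set $\Phi_\lambda(z)=\phi_\lambda(z/\lambda)$ on $\lambda N$, and zero elsewhere. The integral becomes

$$I_\lambda=\int_{\lambda N}\big(\nabla B_\lambda\cdot\nabla\Phi_\lambda-3\eta(z_2/\lambda)^2U^2B_\lambda\Phi_\lambda\big)\,dz .$$

On each fixed disc, $\Phi_\lambda$ belongs to $H^1$ for large $\lambda$, has gradient norm at most one, and vanishes for $z_1<G_\lambda(z_2)$. So every subsequence has a further subsequence converging weakly in $H^1_{loc}$ to some $\Phi\in\mathcal D$ with $\|\Phi\|_{\mathcal D}\le1$.

By (3.1), $\Phi_\lambda$ is bounded in $L^2(\operatorname{supp}B_\lambda)$. The part of $I_\lambda$ outside a disc $D$ is thus at most $c\|B_\lambda\|_{H^1(\mathbb R^2\setminus D)}$, which is uniformly small for large $D$. Hence $I_\lambda\to\langle\Lambda B,\Phi\rangle$ along the subsequence, and $\limsup|I_\lambda|\le\varepsilon$. The same bounds hold for $\tilde e_\lambda$.

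*Step 5: the terms with $p_\lambda$.* We have $\|\nabla p_\lambda\|_2=O(\lambda^{-1/2})$ and $\|3u_\lambda p_\lambda^2+p_\lambda^3\|_\infty=O(1/\lambda)$. For large $\lambda$, the remaining term is

$$F_\lambda(x):=-3u_\lambda^2p_\lambda=\gamma(x_1)\,\lambda F(\lambda x).$$

For $\phi\in C_c^\infty(\Omega)$, periodic averaging gives $\int F_\lambda\phi\to\langle L_\gamma,\phi\rangle$. For all $\phi\in V$, extended by zero,

$$\Big|\int F_\lambda\phi\,dx\Big|\le c\,\sup_t\|\phi(\cdot,t)\|_{L^2(\mathbb R)}\le c\,\|\phi\|_2^{1/2}\|\phi\|_V^{1/2}.$$

Since $V$ embeds compactly into $L^2$, it follows that $\int F_\lambda\phi_\lambda\to\langle L_\gamma,\phi\rangle$ whenever $\phi_\lambda\rightharpoonup\phi$ in $V$. This means that $F_\lambda\to L_\gamma$ in $V^*$.

Inserting Steps 4 and 5 into (3.2) completes the proof. ∎

### 3.3. Convergence to a wrong limit

**Proposition 3.4.** *Let $\Sigma$ be a double normal with $\Sigma\cap\overline\omega=\emptyset$. Then $\omega$ is not coercive. Moreover, let $v\in H_0^1(\Omega\setminus\Sigma)$ and $\bar b\in X$ satisfy $\hat A(v)=\bar b$ in $\Omega\setminus\Sigma$. Then there are $u_n\in V$ with $\hat A(u_n)\to\bar b$ in $V^*$ and $Cu_n\to Cv$ in $Y$. In particular,*

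$$\inf J_\alpha^\delta\le\frac1o\|Cv-y^\delta\|_Y^o+\frac\alpha r\|\bar b-b_0\|_X^r. \tag{3.3}$$

*Proof.* Lemma 3.3 with $\gamma=0$ shows that $\omega$ is not coercive.

The common kernel of the functionals $L_\gamma$ consists of the elements of $V$ with zero trace on $\Sigma$. This space is $H_0^1(\Omega\setminus\Sigma)$, since $\Sigma$ locally cuts $\Omega$ into Lipschitz pieces. The functional $\bar b-\hat A(v)$ vanishes on it. By the Hahn–Banach theorem, there are $\gamma_n$ with $L_{\gamma_n}\to\bar b-\hat A(v)$ in $V^*$.

Choose $v_n\in C_c^\infty(\Omega\setminus\Sigma)$ with $v_n\to v$ in $V$. By Lemma 3.3, choose $w_n$ supported away from $\overline\omega\cup\operatorname{supp}v_n$ with $\|\hat A(w_n)-L_{\gamma_n}\|_{V^*}\le1/n$. Then $u_n=v_n+w_n$ satisfies $Cu_n=Cv_n\to Cv$ and $\hat A(u_n)=\hat A(v_n)+\hat A(w_n)\to\bar b$. ∎

Since minimizers may fail to exist, we consider *almost minimizers*, that is, pairs $(b^\delta,u^\delta)$ with $J_\alpha^\delta(b^\delta,u^\delta)\le\inf J_\alpha^\delta+\delta^o$. We call $\bar b$ *spurious* if there is no $u\in V$ for which $(\bar b,u)$ solves (1.1).

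**Proposition 3.5.** *Let $\Sigma$ be a double normal with $\Sigma\cap\overline\omega=\emptyset$.*

(a) *Let $(b^\dagger,u^\dagger)=(0,0)$ and $y=0$. There are spurious sources $\bar b$ of arbitrarily small $L^\infty$ norm with the following properties for $b_0=\bar b$. If $y^\delta=0$, then (1.2) has no minimizer for any $\alpha>0$. For all $y^\delta$ with $\|y^\delta\|_Y\le\delta$ and every choice (2.5), all almost minimizers satisfy $b^\delta\to\bar b$ in $X$.*

(b) *Assume in addition that $\omega$ meets every component of $\Omega\setminus\Sigma$, and let $b_0=0$. There are data $y$, generated by solutions $(b^\dagger,u^\dagger)$ of arbitrarily small norm, and a spurious source $\bar b$ with the following property. For all $y^\delta$ with $\|y^\delta-y\|_Y\le\delta$ and every choice (2.5), all almost minimizers satisfy $b^\delta\to\bar b$ in $X$.*

*Proof.* In both cases we construct $v$ and $\bar b$ as in Proposition 3.4 with $Cv=y$. Then (3.3) and (2.5) imply

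$$\mathcal S(b^\delta,u^\delta)\to0,\qquad\limsup_{\delta\to0}\|b^\delta-b_0\|_X\le\|\bar b-b_0\|_X. \tag{3.4}$$

(a) Let $K\subset\Omega\setminus\overline\omega$ be a small closed disc around the midpoint of $\Sigma$. Take $\chi\in C_c^\infty(\operatorname{int}K)$ that is nonzero at this midpoint, and set $v=\max\{x_2,0\}\chi$. Let $\bar b=\hat A(v)$ on $\Omega\setminus\Sigma$. Its $L^\infty$ norm is small if $\chi$ is small in $C^2$. By (3.4), $b^\delta\to\bar b$.

Suppose that $\hat A(u)=\bar b$ in $\Omega$ and $Cu=0$. Then $u\in H^2(\Omega)$. The difference $h=u-v$ vanishes on $\omega$ and solves $-\Delta h=(u^2+uv+v^2)h$ in the connected set $\Omega\setminus(\Sigma\cap K)$. By (UC), $u=v$. But $\partial_2v$ jumps across $\Sigma$, so $v\notin H^2(\Omega)$. Thus $\bar b$ is spurious.

For $y^\delta=0$, the infimum of (1.2) is zero by (3.3). A minimizer would be a solution of (1.1) with source $\bar b$, so none exists.

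(b) Let $\bar b\in C_c^\infty(\omega)$ be nonnegative, nonzero and small. With the Dirichlet Laplacian of $\Omega\setminus\Sigma$, the map $v\mapsto(-\Delta)^{-1}(\bar b+v^3)$ is a contraction on the nonnegative functions in a small ball of $H_0^1(\Omega\setminus\Sigma)$. Let $v$ be its fixed point and set $y=Cv$.

Take a smooth $\chi$ that vanishes near $\Sigma$ and equals one on $\omega$. Then $u^\dagger=\chi v$ and

$$b^\dagger=\hat A(u^\dagger)=\chi\bar b+(\chi-\chi^3)v^3-2\nabla\chi\cdot\nabla v-v\Delta\chi\in X$$

solve (1.1). Their norms tend to zero with $\|\bar b\|_X$.

If $(\bar b,u)$ solved (1.1), then (UC) would give $u=v$ on each component of $\Omega\setminus\Sigma$. So $u\in H^2(\Omega)$ would be nonnegative, nonzero and superharmonic, and it would vanish on $\Sigma$. This contradicts the strong maximum principle. Hence $\bar b$ is spurious.

It remains to prove convergence. Let $(b_n,u_n)$ be almost minimizers for $\delta_n\to0$, and pass to a subsequence with $b_n\rightharpoonup\tilde b$. By (3.4), $\hat A(u_n)$ is bounded in $V^*$ and $u_n\to v$ in $L^2(\omega)$.

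Let $D\subset\omega$ be a disc and $\zeta\in C_c^\infty(D)$. Testing with $\zeta^2u_n$ gives

$$\|\zeta\nabla u_n\|_2^2\le\|\zeta u_n^2\|_2^2+c(1+\|\zeta\nabla u_n\|_2).$$

The planar Sobolev inequality $\|f\|_2\le\|\nabla f\|_1$ gives

$$\|\zeta u_n^2\|_2^2\le8\|u_n\|^2_{L^2(D)}\|\zeta\nabla u_n\|_2^2+c .$$

If $D$ is so small that $8\|v\|_{L^2(D)}^2<\frac12$, these two inequalities bound $\|\zeta\nabla u_n\|_2$. Thus $u_n$ is bounded in $H^1_{loc}(\omega)$ and converges to $v$ in $L^3_{loc}(\omega)$. It follows that $\tilde b=\hat A(v)=\bar b$ on $\omega$.

Since $\bar b$ vanishes outside $\omega$, (3.4) forces $\tilde b=\bar b$ and $\|b_n\|_X\to\|\bar b\|_X$. So $b_n\to\bar b$ in $X$. As the sequence $\delta_n$ was arbitrary, the claim follows. ∎

**Remark 1.** The failure in Proposition 3.5 cannot be detected by linearization. Near $(0,0)$ the operator $\hat A'(u)$ is a small perturbation of $-\Delta$, and a local parameter-to-state map exists. With a penalty on the state as well, the method converges weakly along subsequences for every $\omega$, by [11, Section 2.1].

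## 4. Verification of the geometric conditions

We begin with the one-dimensional case, in which the computations of [11] are carried out.

**Proposition 4.1.** *For $d=1$, every nonempty open $\omega$ satisfies Assumption 1.*

*Proof.* Let $\Omega=(x_-,x_+)$ and $[s_-,s_+]\subset\omega$ with $s_-<s_+$. Take a smooth $q$ with $q(x)=x-x_-$ for $x\le s_-$ and $q(x)=x-x_+$ for $x\ge s_+$. ∎

From now on $d=2$. For a smooth compact embedded curve $\Gamma\subset\overline\Omega$, put

$$\omega_\varepsilon(\Gamma)=\{x\in\Omega:\ \operatorname{dist}(x,\Gamma)>\varepsilon\}.$$

Let $\mathbf t$ and $\mathbf n$ be the unit tangent and a unit normal of $\Gamma$, and let a prime denote differentiation in arclength. Suppose that a smooth field $q$ along $\Gamma$ satisfies

$$\mathbf t\cdot q'=1\ \text{ on }\Gamma,\qquad q\cdot\nu<0\ \text{ on }\Gamma\cap\partial\Omega. \tag{4.1}$$

Extend $q$ in tubular coordinates with normal derivative $\mathbf n-(\mathbf n\cdot q')\mathbf t$. On $\Gamma$ the symmetric part of $Dq$ is then $I$, so (2.1) holds near $\Gamma$. Hence (4.1) implies Assumption 1 for $\omega_\varepsilon(\Gamma)$ and all small $\varepsilon$.

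**Proposition 4.2.** *Let $\Gamma$ be a smooth embedded arc that lies in $\Omega$ except for its two distinct endpoints $P_0,P_1\in\partial\Omega$. For all sufficiently small $\varepsilon>0$ and $\omega=\omega_\varepsilon(\Gamma)$, the following are equivalent.*

1. *$\Gamma$ is not a double normal.*
2. *Assumption 1 holds.*
3. *$\omega$ is coercive.*
4. *The functional (1.2) has a minimizer for all $\alpha$, $b_0$ and $y^\delta$.*
5. *For $b_0=0$, all attainable $y$, all $y^\delta$ with $\|y^\delta-y\|_Y\le\delta$ and every choice (2.5), each sequence of almost minimizers with $\delta_n\to0$ has a subsequence converging in $X\times V$ to a solution of (1.1).*

*Proof.* Proposition 2.2 gives 2 ⇒ 3. Proposition 2.3 gives 3 ⇒ 4. Its proof also gives 3 ⇒ 5, since an additional term $\delta^o$ in (2.7) does not affect the argument under (2.5).

If $\Gamma$ is a double normal, then $\omega$ meets every component of $\Omega\setminus\Gamma$ for small $\varepsilon$. Both 4 and 5 then fail by Proposition 3.5.

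It remains to derive (4.1) from 1. Set $q(P_0)=-\nu(P_0)$ and $q'=\mathbf t+f\mathbf n$, with a smooth function $f$ to be chosen. Then

$$q(P_1)=q(P_0)+P_1-P_0+\int_\Gamma f\,\mathbf n\,ds .$$

We can achieve $q(P_1)\cdot\nu(P_1)<0$ unless $\mathbf n\cdot\nu(P_1)$ vanishes identically on $\Gamma$. In that case $\Gamma$ is a segment orthogonal to $\partial\Omega$ at $P_1$. By 1 it is not orthogonal at $P_0$, and we exchange the roles of the endpoints. ∎

**Proposition 4.3.** *Let $\Omega$ be the unit disc and let*

$$\omega=\{\varrho e^{i\vartheta}:\ \varrho_0<\varrho<1,\ |\vartheta|<\vartheta_0\},\qquad 0<\varrho_0<1,\quad 0<\vartheta_0<\pi .$$

*If $\vartheta_0>\pi/2$, then Assumption 1 holds. If $\vartheta_0<\pi/2$, then Propositions 3.4 and 3.5(a) apply.*

*Proof.* In the first case take $q=x+Re_1$. On $H\cap\partial\Omega$ we have $q\cdot\nu\le1+R\cos\vartheta_0$, which is negative for large $R$. In the second case the vertical diameter misses $\overline\omega$. ∎

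The last result concerns observations away from the boundary. It also shows that meeting all double normals is not sufficient for coercivity in general.

**Proposition 4.4.**

(a) *If $\Omega$ is simply connected and not convex, then $\omega_\varepsilon(\partial\Omega)$ satisfies Assumption 1 for small $\varepsilon$.*

(b) *If $\Omega$ is the unit disc, there are $u_k\in V$ with $\hat A(u_k)=0$, $\|u_k\|_V\to\infty$ and $u_k\to0$ in $L^2_{loc}(\Omega)$. In particular, no $\omega$ with $\overline\omega\subset\Omega$ is coercive.*

*Proof.* (a) Define the curvature $\kappa$ by $\nu'=\kappa\mathbf t$. It is negative somewhere, so there is a smooth $f_2<0$ with $\int_{\partial\Omega}\kappa f_2\,ds=|\partial\Omega|$. The equation $f_1'=1-\kappa f_2$ then has a periodic solution, and $q=f_1\mathbf t+f_2\nu$ satisfies (4.1).

(b) Let $S_+=S\cap\{z_2>0\}$ and $a_k=e^{-2z_2/k}$ for $k\in\mathbb N$. Set

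$$\mu_k=\inf\Big\{\|\nabla w\|_2^2:\ w\in H_0^1(S_+),\ \int a_kw^4=1\Big\}.$$

The infimum is attained, because the weight decays. Clearly $\mu_k\ge\mu$, and translating compactly supported test functions into $S_+$ shows that $\mu_k\to\mu$.

A multiple $U_k$ of a minimizer solves $-\Delta U_k=a_kU_k^3$ in $S_+$, with $\|\nabla U_k\|_2^2=\int a_kU_k^4=\mu_k^2$. Therefore

$$\int(1-a_k)U_k^4\le\mu_k^4/\mu^2-\mu_k^2\to0 .$$

For fixed $\varepsilon>0$ and large $k$, Lemma 3.1(a) thus applies with $t=\varepsilon k$. It gives $\int_{z_2>2\varepsilon k}U_k^2\le ce^{-\varepsilon k}$.

Extend $U_k$ to an odd $2\pi$-periodic function of $z_1$, and set $u_k(\varrho e^{i\vartheta})=kU_k(k\vartheta,-k\log\varrho)$. Since $a_k=\varrho^2$, we have $\hat A(u_k)=0$ away from the origin. The origin has zero capacity, so $u_k\in V$ is a weak solution in $\Omega$. Finally,

$$\|u_k\|_V^2=2k^3\mu_k^2\to\infty,\qquad\int_{|x|<e^{-2\varepsilon}}u_k^2\,dx\le cke^{-\varepsilon k}\to0 .\qquad∎$$

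## 5. Further remarks on the function spaces

The test problem is posed in [11, Section 5.1] with $V=H^2(\Omega)\cap H_0^1(\Omega)$ and $W=L^2(\Omega)$. For $d\le2$, Propositions 2.2 and 2.3 carry over to this setting. Indeed, an $L^2$ bound on $\hat A(u)$ implies an $H^{-1}$ bound. The resulting $H^1$ bound on $u$ controls $\Delta u=-\hat A(u)-u^3$ in $L^2$, and (W) holds in these spaces as well.

Proposition 4.4(b) does not depend on the norm of the model misfit, since it provides exact solutions. For $b_0=0$ and the data $y^{\delta_k}=Cu_k\to0$, the pairs $(0,u_k)$ are exact minimizers with unbounded states.

Lemma 3.3, in contrast, uses the $H^{-1}$ norm in an essential way. If $\partial\Omega$ is straight near both ends of an unobserved double normal, Step 1 of its proof alone shows that the level sets are unbounded also for $W=L^2(\Omega)$. We have not shown that spurious sources occur in that setting.

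## 6. Conclusions and Outlook

For the focusing cubic model in one and two dimensions, partial observations can replace the parameter-to-state map in the analysis of all-at-once Tikhonov regularization. In the plane, their position matters. Leaving out a thin neighborhood of a curved arc does no harm. With the $H^{-1}$ model misfit, leaving out an arbitrarily thin neighborhood of a double normal lets the method fit the data with a different boundary value problem.

We do not have a characterization of all coercive sets. In particular, we do not know whether Assumption 1 is necessary in general, or whether Proposition 4.4(b) extends to all convex domains. The borderline case $\vartheta_0=\pi/2$ of Proposition 4.3 and the corresponding geometric questions in three dimensions are not treated here.
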